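# Optimal Prior-Free Compression of Interactive Quantum Communication with Quantum Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desruisseaux, Ducharme, Padda and Touchette compressed many copies of an interactive quantum protocol with classical inputs to its prior-free information cost, and asked whether this is possible for quantum inputs. We answer their question for finite-dimensional systems, with error in diamond norm. If shared entanglement is unrestricted and the choice of speaker may remain in superposition, it is possible, with two extra messages and exponentially small error. In that model, the optimal rate for every bipartite channel is its zero-error prior-free quantum information complexity. If the choice of speaker is classical, it is impossible in general, and the loss can approach a factor of two. For every bipartite isometry, we determine the exact rate in both models, and the full rate region for protocols with a fixed schedule. We do so both for arbitrary and for maximally entangled shared states.

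## 1 Introduction

A prior-free compression scheme has to work without knowing how its inputs were produced. With classical inputs, the parties can inspect a few instances and then choose a code adapted to what they see. A quantum input, however, may be a superposition of states that call for different codes. Any lasting record of the choice destroys that superposition. Such a record can be left in the estimate, in the amount of unused entanglement, or in who spoke when.

We show that the first record can be erased at negligible cost, and we determine exactly what the other two cost for isometric targets. Section 1.1 presents the compression theorem and its converse. Section 1.2 presents the rates when the schedule or the entanglement is restricted. All systems are finite-dimensional.

### 1.1 Compression with Quantum Inputs

#### 1.1.1 Background and Related Work

**One-way communication.** The quantum reverse Shannon theorem [7, 8] gives the entanglement-assisted cost of simulating a channel from Alice to Bob on arbitrary inputs. In that theorem Bob has no input.

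**Interactive communication.** Classical information complexity equals amortized communication for a known distribution [2] and in the prior-free setting [3]. Padda and Touchette [4] gave a proof of the prior-free result based on sampling. Touchette [5] defined the quantum information cost $\mathrm{QIC}(\Pi,\rho)$ and proved the corresponding theorem for a known i.i.d. input. Its prior-free version for classical inputs was introduced in [6].

The closest work to ours is [1]. Its main theorem simulates $n$ copies of an $r$-message protocol with classical inputs, using $r+1$ messages of variable length and $n\max_\mu \mathrm{QIC}(\Pi,\mu)+o(n)$ qubits. Quantum inputs are left open.

That theorem is stated as an equality, but the argument gives the upper bound. A converse has to minimize over protocols with the same effect. Indeed, sending a copy of a bit and then returning it has positive information cost, yet needs no communication to simulate.

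#### 1.1.2 Results

In a variable-length protocol, both parties hold a bit that says who sends the next qubit. We call the turns *fixed* if these bits are constants, *recorded* if they are classical, and *coherent* if they may be in superposition and later erased. Put $\mathrm{QIC}(\Pi)=\max_\rho \mathrm{QIC}(\Pi,\rho)$, where $\rho$ ranges over all quantum input states.

**Informal version of Theorem 1.** *With coherent turns and arbitrary shared entanglement, $n$ copies of an $r$-message protocol $\Pi$ can be simulated at any rate above $\mathrm{QIC}(\Pi)$, with $r+2$ messages and diamond-norm error $2^{-\Omega(n)}$.*

The inputs may be entangled across the instances, between the parties, and with a reference. For protocols with classical inputs, the rate is that of [1].

From [1, 4] we take the plan of sampling and then selecting a code. We run the selection coherently and reverse it at the end. As in [8], embezzling states [10] hide the use of entanglement, and the de Finetti reduction of [9] passes from i.i.d. inputs to arbitrary ones.

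For a bipartite channel $\mathcal N$, let $\mathrm{QIC}(\mathcal N)$ be the infimum of $\mathrm{QIC}(\Pi)$ over protocols that implement $\mathcal N$ exactly.

**Informal version of Theorem 2.** *With coherent turns and arbitrary shared entanglement, the optimal rate for simulating $\mathcal N^{\otimes n}$ with vanishing diamond-norm error is $\mathrm{QIC}(\mathcal N)$. If error is measured on each instance separately, the same rate is optimal, and recorded turns with a maximally entangled state attain it.*

The direct sum argument of [5] extracts only an approximate single-instance protocol from a simulation. We show that a protocol with error $\varepsilon$ on inputs of dimension $d$ can be made exact at an additional information cost of $O(\sqrt\varepsilon\log(d/\varepsilon))$. This bound does not depend on the protocol's length, memory or entanglement. It is a quantum counterpart of classical continuity at zero error [11, 12], and the proof uses linear combinations of unitaries [13].

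### 1.2 Restricted Turns and Restricted Entanglement

#### 1.2.1 Background and Related Work

Maximally entangled states can be less useful than general shared states, because a superposition of different amounts of entanglement takes communication to create. This *entanglement spread* [14, 15] gives an exact extra cost for one-way feedback simulation [7], and lower bounds for bipartite unitaries [15, 16]. Implementations of bipartite unitaries on a fixed i.i.d. input are studied in [17].

Superposing the direction of communication was studied, in a different model, in [18]. Bergh and LaRacuente [19] showed that announcing an input-dependent rate destroys coherence in compression and state merging. Our lower bound for recorded turns uses the same principle.

#### 1.2.2 Results

Let $V:AB\to A'B'$ be an isometry, such as a bipartite unitary or the purified action of a protocol. Let $f(\rho)$ be the infimum of $\mathrm{QIC}(\Pi,\rho)$ over exact protocols for $V$. Evaluating input entropies on $\rho$ and output entropies on $V\rho V^\dagger$, define

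$$
\begin{aligned}
D(\rho)&=\tfrac12\big[H(B')-H(B)-H(A')+H(A)\big],\\
E(\rho)&=\tfrac12\big[H(B')-H(B)+H(A')-H(A)\big].
\end{aligned}
$$

These measure the net flow of information towards Bob and the net use of entanglement. For $G\in\{D,E\}$, put

$$
S(G)=\tfrac12\sup_\rho\,(f+G)(\rho)+\tfrac12\sup_\sigma\,(f-G)(\sigma).
$$

**Informal version of Theorem 3.** *For every bipartite isometry, the optimal total rates with vanishing diamond-norm error are those of Table 1.*

| Turns | Arbitrary shared state | Maximally entangled state |
|---|---|---|
| Coherent | $\sup_\rho f(\rho)$ | $S(E)$ |
| Recorded or fixed | $S(D)$ | $\max\{S(D),S(E)\}$ |

*Table 1. Qubits per instance needed to simulate a bipartite isometry.*

The theorem also gives the region of forward and backward rates for fixed turns. Corollary 1 exhibits protocols with information cost at most $k+1$ that need rate at least $2k$ with recorded turns. Thus the equality proposed in [1] for quantum inputs fails when message lengths are classical.

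## 2 Preliminaries

### 2.1 Quantum Information Theory

Logarithms are binary, $h$ is the binary entropy, and $|\Phi\rangle$ is one ebit. A register in the state $|0\rangle$ is *blank*. We write $\|K\|$ for the operator norm and
$$\|K\|_\rho=(\operatorname{Tr}K^\dagger K\rho)^{1/2}$$
for the length of $K$ applied to a purification of $\rho$. The channels of isometries $U,V$ are at diamond distance at most $2\|U-V\|$.

Besides standard entropy inequalities and Uhlmann's theorem, we use the following results.

**Fact 1 (de Finetti reduction [9]).** There is a probability measure on states of $\mathbb C^d$ such that every permutation-invariant state on $(\mathbb C^d)^{\otimes n}$ is at most $(n+1)^{d^2}\int\tau^{\otimes n}d\tau$.

Apply this to the normalized projector onto the top eigenspace of a permutation-invariant operator $\Gamma\ge0$. It gives

$$
\|\Gamma\|\le(n+1)^{d^2}\max_\tau\operatorname{Tr}\Gamma\tau^{\otimes n}.\tag{1}
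$$

**Fact 2 (embezzling [10]).** For every integer $\nu$ and every $\delta>0$, there is a finite-dimensional bipartite state $|\mu\rangle$ with the following property. For each $j\le\nu$, local unitaries take $|\mu\rangle|\Phi\rangle^{\otimes j}$ to within Euclidean distance $\delta$ of $|\mu\rangle|0\rangle$.

**Fact 3 (continuity of dilations [20]).** Suppose that $\|\mathcal M-\mathcal N\|_\diamond\le\varepsilon$ and that $U$ is an isometric extension of $\mathcal M$. After adding a blank register to the environment of $U$, there is an isometric extension $V$ of $\mathcal N$ with $\|U-V\|\le\sqrt\varepsilon$.

### 2.2 Interactive Protocols

A protocol $\Pi$ starts with input registers $A,B$ and a shared pure state. We set $d=|A||B|$. After a finite sequence of local isometries and messages, Alice holds $A'F_A$ and Bob holds $B'F_B$. This defines an isometry $V_\Pi$, and discarding $F_AF_B$ defines a channel $\mathcal N_\Pi$.

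The error of $\Pi$ for a channel $\mathcal N$ is $\|\mathcal N_\Pi-\mathcal N\|_\diamond$. The protocol is *exact* if its error is zero. An exact protocol for an isometry $V$ satisfies $V_\Pi=V\otimes|\theta\rangle_{F_AF_B}$ for some fixed $\theta$. It is *clean* if $\theta$ is blank and there is no shared initial state.

Purify the input $\rho$ by a reference $R$ of dimension $d$. When a message $C$ is sent, let $X$ be everything the sender keeps and $Y$ everything the receiver already holds. Since $XCYR$ is pure, we can define

$$
q=\tfrac12I(C;R|Y)=\tfrac12\big[H(C|Y)+H(C|X)\big],\qquad
e=\tfrac12\big[H(C|Y)-H(C|X)\big].\tag{2}
$$

Let $\mathrm{QIC}_\to(\Pi,\rho)$ be the sum of $q$ over Alice's messages, and $\mathrm{QIC}_\leftarrow(\Pi,\rho)$ the sum over Bob's. Their total is $\mathrm{QIC}(\Pi,\rho)$. Let $e(\Pi,\rho)$ be the sum of $e$ over all messages. For a channel $\mathcal N$, put

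$$
f(\rho)=\inf_{\Pi\text{ exact}}\mathrm{QIC}(\Pi,\rho),\qquad
\mathrm{QIC}(\mathcal N)=\inf_{\Pi\text{ exact}}\max_\rho\mathrm{QIC}(\Pi,\rho).
$$

Exactness always refers to all inputs, even when the cost is evaluated on one. Both quantities are finite, since Bob can send his input to Alice and receive his output back.

The next lemma collects basic properties. Most are variants of facts in [3, 5, 6].

**Lemma 1.**

(a) *Both directional information costs are continuous and concave in $\rho$.*

(b) *Suppose that, during a message, the parties hold registers supported on $\operatorname{span}\{|j\rangle|j\rangle\}$. Then $H(C|X)$, $H(C|Y)$ and $q$ are the averages of their values conditioned on $j$.*

(c) *Let $\delta_A,\delta_B$ be the increases, over the protocol, in the entropy of all of Alice's and all of Bob's registers. Then*
$$\mathrm{QIC}_\to-\mathrm{QIC}_\leftarrow=\tfrac12(\delta_B-\delta_A),\qquad e(\Pi,\rho)=\tfrac12(\delta_A+\delta_B).$$
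*For an exact protocol for an isometry, the first quantity is $D(\rho)$. For a clean one, the second is $E(\rho)$.*

(d) *An exact protocol for an isometry can be made clean without changing its directional information costs. If it has at least one message and $F_AF_B$ is trivial, no message is added.*

(e) $\mathrm{QIC}(\mathcal N)=\sup_\rho f(\rho)$.

*Proof.* (a) This follows from (2), since conditional entropy is continuous and concave.

(b) The marginals on $CX$ and $CY$ are block diagonal in $j$, because each omits one copy of $j$.

(c) A message raises the receiver's entropy by $H(C|Y)$ and lowers the sender's by $H(C|X)$. Sum these changes over the messages. For an exact protocol for an isometry, the initial shared state and $\theta$ contribute equally to $\delta_A$ and $\delta_B$.

(d) The first sender prepares the shared state and attaches the other party's part $T$ to the first message. The register $T$ is independent of $R$ and the receiver's input, so the chain rule shows that $q$ is unchanged. At the end Bob sends $F_B$, and Alice rotates $\theta$ to $|0\rangle$. This message has $q=0$, since $\theta$ is a tensor factor of the global state.

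(e) Let $v=\sup f$. Clearly $v\le\mathrm{QIC}(\mathcal N)$. Fix $\gamma>0$. By (a) and compactness, finitely many exact protocols $\Pi_j$ satisfy $\min_j\mathrm{QIC}(\Pi_j,\rho)<v+\gamma$ for every $\rho$. By concavity and the minimax theorem, some distribution $p$ satisfies $\sum_jp_j\mathrm{QIC}(\Pi_j,\rho)\le v+\gamma$ for every $\rho$.

Pad these protocols to a common format, share $\sum_j\sqrt{p_j}|jj\rangle$, and run $\Pi_j$ controlled on $j$. The resulting protocol is exact, and by (b) its cost is the above average. ∎

### 2.3 Communication Cost

A protocol of *cost* $Q$ consists of $Q$ steps. In each step, each party produces a turn qubit and a message qubit by a local isometry. On every input, these four qubits must be supported on the span of the following two alternatives:

- the turn qubits are $|00\rangle$ and Bob's message qubit is blank;
- the turn qubits are $|11\rangle$ and Alice's message qubit is blank.

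The message qubits are then exchanged, which we treat as two messages when computing information costs. Only one qubit carries data in each alternative, and the step is charged one qubit.

With no further restriction, the turns are **coherent**. They are **recorded** if the turn qubits remain untouched in $F_AF_B$. In that case they may as well be measured, and the blank qubit need not be sent. After padding, this model includes all protocols whose message lengths are agreed on classically, such as those of [1].

The turns are **fixed** if their values are chosen in advance. This is the usual model of quantum communication complexity, and the cost splits as $Q_\to+Q_\leftarrow$. A protocol with coherent turns can be run with fixed turns at twice the cost. When counting the messages of a simulation, we merge consecutive steps with the same speaker.

A rate $Q$ is *achievable* for $\mathcal N$ if there are protocols for $\mathcal N^{\otimes n}$ with cost at most $nQ+o(n)$ and error tending to zero. It is *exponentially achievable* if, for each $\gamma>0$, there is $c>0$ such that cost $n(Q+\gamma)$ and error $2^{-cn}$ are attainable for all large $n$. This implies achievability. Pairs of rates are treated in the same way.

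The *instance error* of an $n$-instance protocol $\Sigma$ is

$$
\max_j\big\|\operatorname{Tr}_{\ne j}\circ\,\mathcal N_\Sigma-\mathcal N\circ\operatorname{Tr}_{\ne j}\big\|_\diamond ,
$$

where $\operatorname{Tr}_{\ne j}$ discards all instances but the $j$th. It is at most the error of $\Sigma$ for $\mathcal N^{\otimes n}$.

## 3 Prior-Free Simulation on Quantum Inputs

**Theorem 1.** *Let $\Pi$ have $r\ge1$ messages, and allow arbitrary shared entanglement. For the isometry $V_\Pi$:*

(a) *the rate $\mathrm{QIC}(\Pi)$ is exponentially achievable with coherent turns and at most $r+2$ messages in every branch;*

(b) *the pair $\big(\max_\rho\mathrm{QIC}_\to(\Pi,\rho),\ \max_\rho\mathrm{QIC}_\leftarrow(\Pi,\rho)\big)$ is exponentially achievable with fixed turns.*

We prove a more flexible statement, in which different input states may use different protocols.

**Proposition 1.** *Let $V$ be an isometry. For each state $\rho$, let $\Pi_\rho$ be a clean protocol for $V$, and put $a(\rho)=\mathrm{QIC}_\to(\Pi_\rho,\rho)$ and $b(\rho)=\mathrm{QIC}_\leftarrow(\Pi_\rho,\rho)$. With arbitrary shared entanglement, the following are exponentially achievable:*

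(i) *with coherent turns, any $Q$ such that $a+b\le Q$ everywhere;*

(ii) *with fixed turns, any $(Q_\to,Q_\leftarrow)$ such that $a\le Q_\to$ and $b\le Q_\leftarrow$ everywhere.*

*In case (ii), put $Q=Q_\to+Q_\leftarrow$. In either case, a maximally entangled state suffices if some constant $E_*$ satisfies*

$$
a(\rho)+b(\rho)+|E(\rho)-E_*|\le Q\quad\text{for all }\rho.\tag{3}
$$

The starting point is compression for a known input, obtained by applying state redistribution [21, 22] to each message as in [5]. We need an error exponent that is uniform in the input, and control of all leftover registers. Appendix A proves this version.

**Lemma 2.** *Let $\Pi$ be a clean protocol for $V$, and let $\gamma>0$. There are $c>0$ and $m_0$ such that the following holds for every state $\sigma$ and every $m\ge m_0$. There is a protocol with fixed message lengths and the same sequence of senders as $\Pi$, starting from $e_{\rm in}$ ebits, whose isometry $W$ satisfies*

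$$
\big\|W-V^{\otimes m}\otimes|\Phi\rangle^{\otimes e_{\rm out}}|0\rangle\big\|_{\sigma^{\otimes m}}\le2^{-cm}.
$$

*Alice sends at most $m(\mathrm{QIC}_\to(\Pi,\sigma)+\gamma)$ qubits, Bob sends at most $m(\mathrm{QIC}_\leftarrow(\Pi,\sigma)+\gamma)$ qubits, and $|e_{\rm in}-e_{\rm out}-mE(\sigma)|\le\gamma m$.*

*Proof of Proposition 1.* Fix $0<\gamma<1/2$. Constants in $O(\gamma)$ depend only on $V$ and the rates.

**A finite family of codes.** Let $c_\rho$ be the exponent of Lemma 2 for $\Pi_\rho$ and $\gamma$. Set $\sigma_\rho=(1-\beta)\rho+\beta I/d$. Choose $\beta>0$ so small that $2^{c_\rho}(1-\beta)\ge1$, and that replacing $\rho$ by $\sigma_\rho$ changes $E$ and both directional costs of $\Pi_\rho$ by at most $\gamma$. The set of states

$$
O_\rho=\{\tau:\ 2^{c_\rho}\sigma_\rho-\tau\text{ is positive definite}\}
$$

is relatively open and contains $\rho$. Choose a finite subcover, corresponding to states $\rho_t$, and write $O_t,\sigma_t,c_t$ for its data.

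Let *code $t$* be the protocol of Lemma 2 for $\Pi_{\rho_t}$ and $\sigma_t$. It sends at most $m(a(\rho_t)+2\gamma)$ qubits forward and $m(b(\rho_t)+2\gamma)$ backward. Its net ebit consumption $e_t$ satisfies $|e_t-mE(\rho_t)|\le2\gamma m$.

If $\tau\in O_t$, then $\tau^{\otimes m}\le2^{c_tm}\sigma_t^{\otimes m}$. The squared error is a positive linear function of the input state. Hence code $t$ has error at most $2^{-c_tm/2}$ in $\|\cdot\|_{\tau^{\otimes m}}$.

**Selecting a code.** There is $c'>0$ such that, for all large $s$, some measurement $\{M_t\}$ on $s$ instances satisfies

$$
\sum_{t:\,\tau\notin O_t}\operatorname{Tr}M_t\tau^{\otimes s}\le2^{-c's}\quad\text{for all }\tau.\tag{4}
$$

To see this, choose $\lambda>0$ such that every ball of radius $\lambda$ in the state space lies in some $O_t$. Apply an informationally complete measurement to each instance. By Hoeffding's inequality, the outcomes determine a state within $\lambda$ of $\tau$, except with probability exponentially small in $s$, uniformly in $\tau$. Output a $t$ for which $O_t$ contains the ball around this estimate.

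**The protocol.** After adding empty messages if necessary, every code consists of $k$ pairs of messages, one from Alice and one from Bob. Set

$$
\ell=\lceil k/\gamma\rceil,\qquad m=\lfloor(1-\gamma)n/\ell\rfloor,\qquad s=n-\ell m.
$$

The parties share $|\Omega\rangle=(n!)^{-1/2}\sum_{\pi\in S_n}|\pi\rangle|\pi\rangle$ and a sufficiently large number $\nu$ of ebits. When arbitrary entanglement is allowed, they also share the state of Fact 2 with $\delta=2^{-n}$. Without that state, the shared state is maximally entangled.

> **Protocol 1.**
>
> 1. Controlled on $\pi$, each party permutes its inputs. The first $s$ instances are the samples. The rest form $\ell$ blocks of size $m$.
> 2. One party collects the samples and applies a unitary extending $|\xi\rangle|0\rangle\mapsto\sum_t\sqrt{M_t}|\xi\rangle|t\rangle|t\rangle$. It sends one label to the other party.
> 3. Controlled on their labels, the parties run code $t$ on each block.
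> 4. Controlled on their labels, they bring the leftover entanglement to a state independent of $t$.
> 5. One party collects the samples and both labels, inverts the unitary of stage 2, and applies $V^{\otimes s}$. It returns the other party's outputs.
> 6. Controlled on $\pi$, each party restores the order of its outputs.

Ideally, stage 3 leaves $\nu-\ell e_t$ ebits. With arbitrary entanglement, stage 4 absorbs them by Fact 2 and uses no communication.

Under (3), stage 4 instead changes their number to $\nu-\lfloor\ell mE_*\rfloor$. An ebit can be created by preparing it and sending one half. It can be removed by sending one half and rotating the pair to $|00\rangle$. Either operation takes one qubit, in either direction, so this stage costs at most

$$
\ell m\big(|E(\rho_t)-E_*|+2\gamma\big)+1.\tag{5}
$$

Any ebits to be removed come from a reserve that stage 3 does not use. These transmissions can therefore be interleaved with stage 3. Workspaces are padded with blanks, so that all branches end in the same registers.

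**Communication.** Stages 2 and 5 have fixed turns and cost $O(\gamma n)$ for large $n$.

In case (i), run the blocks side by side. In every branch, stages 3 and 4 use at most $\ell m(Q+6\gamma)+1$ qubits. Pad all branches to the same length with blanks. The speaker at each step is a function of $t$. Each party computes its turn qubit from its label and erases it after the step. The total cost is $n(Q+O(\gamma))$.

In case (ii), stagger the blocks over $\ell+k-1$ phases, so that block $j$ exchanges its $i$th pair of messages in phase $i+j-1$. In each phase, give Alice $\lceil m(Q_\to+4\gamma)\rceil$ steps and then give Bob $\lceil m(Q_\leftarrow+4\gamma)\rceil$ steps. Each index $i$ occurs at most once in a phase, so the messages fit for every $t$.

There are at least $\ell m(Q+8\gamma)$ steps in all. Under (3), the unused steps therefore accommodate (5) for large $n$. Fill the remaining steps with blanks. This schedule does not depend on $t$. Since $k\le\gamma\ell$, the two costs are $n(Q_\to+O(\gamma))$ and $n(Q_\leftarrow+O(\gamma))$.

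**Error.** Let $W_t$ be the isometry of stages 3 and 4 in branch $t$. By construction, there is a unit vector $\theta$, independent of $t$, such that $\Delta_t=W_t-V^{\otimes\ell m}\otimes|\theta\rangle$ satisfies

$$
\|\Delta_t\|_{\tau^{\otimes\ell m}}\le\ell\,2^{-c_tm/2}+2^{-n}\quad\text{for }\tau\in O_t.\tag{6}
$$

We also have $\|\Delta_t\|\le2$.

Compare Protocol 1 with the operation obtained by replacing every $W_t$ by $V^{\otimes\ell m}\otimes|\theta\rangle$. There, the middle stages act trivially on the samples and labels. Stage 5 then undoes stage 2 exactly, and the permutations cancel. Thus the comparison operation is $V^{\otimes n}$ tensored with a fixed vector.

Let $\Delta$ be the difference of the two overall isometries. Both end with the same isometry in stages 5 and 6. Before those stages, distinct labels $(\pi,t)$ are orthogonal. Hence

$$
\Delta^\dagger\Delta=\frac1{n!}\sum_\pi\pi^\dagger\Big(\sum_tM_t\otimes\Delta_t^\dagger\Delta_t\Big)\pi .
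$$

This operator is permutation-invariant. By (1), (4) and (6),

$$
\|\Delta\|^2\le(n+1)^{d^2}\Big[4\cdot2^{-c's}+\max_t\big(\ell\,2^{-c_tm/2}+2^{-n}\big)^2\Big].\tag{7}
$$

The cover and $\ell$ do not depend on $n$, while $s$ and $m$ grow linearly. The diamond-norm error is at most $2\|\Delta\|=2^{-\Omega(n)}$. Rescaling $\gamma$ completes the proof. ∎

*Proof of Theorem 1.* Count all final registers of $\Pi$ as outputs, and make $\Pi$ clean by Lemma 1(d). Apply Proposition 1 with $\Pi_\rho=\Pi$ for every $\rho$.

It remains to count the messages in (a). Send the samples to the first speaker of $\Pi$, and attach the label to the first compressed message. The last speaker appends the padding to message $r$, and completes its local part of stage 4. It then appends its label, and the samples if it holds them. One final message returns the sample outputs. This gives $r+2$ messages. ∎

**Remark.** Suppose that $\Pi$ keeps its inputs and uses them only as controls in the computational basis. Local diagonal phases then leave $\mathrm{QIC}(\Pi,\rho)$ unchanged. Averaging over these phases and using concavity shows that the maximum is attained on a classical distribution. So Theorem 1(a) has the worst-case rate of [1] for such protocols.

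## 4 Information Lower Bounds

### 4.1 Making an Approximate Protocol Exact

For $0\le\varepsilon\le1/16$, put

$$
g(\varepsilon)=6\sqrt\varepsilon\log d+2h(2\sqrt\varepsilon).
$$

**Proposition 2.** *Suppose that $\Pi$ has error at most $\varepsilon\le1/16$ for a channel $\mathcal N$. Then $\Pi$ can be extended to an exact protocol for $\mathcal N$ by six further messages, whose total information cost is at most $g(\varepsilon)$ on every input.*

The idea is that a message has information cost at most $\log d$, however long it is. Bob can therefore afford to hand over his entire memory, provided he does so with small probability.

*Proof.* Assume $\varepsilon>0$, and put $p=\sqrt\varepsilon$ and $U=V_\Pi$. After giving Alice an extra blank register, Fact 3 provides an isometric extension $V$ of $\mathcal N$ with $\|U-V\|\le p$.

We use the following subroutine twice. Suppose that the parties hold flags supported on $\operatorname{span}\{|00\rangle,|11\rangle\}$, where $11$ has probability $w$. They can apply any joint unitary to their other registers, controlled on the flags, as follows. If his flag is 1, Bob swaps those registers into a blank message. He sends the message. Alice applies the unitary if her flag is 1 and returns the message, and Bob reverses the swap. By Lemma 1(b), the two messages have total information cost at most $2w\log d$.

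The operator

$$
K=\frac{1-p}{p}(V-U)U^\dagger
$$

is a contraction. Give Alice a blank qubit $G$, and choose a joint unitary $Z$ with $\langle0|_GZ|0\rangle_G=K$. Add flags in the state $|\varphi\rangle=\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle$ to the shared entanglement.

After running $\Pi$, the parties apply $Z$ controlled on these flags, and Bob sends his flag to Alice. The component of the resulting isometry along $|\varphi\rangle|0\rangle_G$ is

$$
(1-p)U+pKU=(1-p)V.
$$

This is a multiple of an isometry. The orthogonal component must therefore be $\sqrt u\,J$, where $J$ is an isometry and $u=1-(1-p)^2\le2p$.

Alice coherently marks the two components with two new flags, using $11$ for the second component, and sends one flag to Bob. Controlled on the new flags, the parties apply a unitary $Z'$ with $Z'J=V\otimes|\varphi\rangle|0\rangle_G$. Such a unitary exists because both maps are isometries into the same space. The final isometry is

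$$
V\otimes|\varphi\rangle|0\rangle_G\otimes\big((1-p)|00\rangle+\sqrt u\,|11\rangle\big),
$$

which implements $\mathcal N$ exactly.

The two subroutines cost at most $(2p+2u)\log d\le6p\log d$. Since $q\le H(C)$, the two flag messages cost at most $h(p)+h(u)\le2h(2p)$. ∎

### 4.2 From Many Instances to One

**Proposition 3.** *Let $\Sigma$ be an $n$-instance protocol with instance error at most $\varepsilon\le1/16$ for $\mathcal N$. Then, for every $\rho$,*

$$
\mathrm{QIC}(\Sigma,\rho^{\otimes n})\ge n\big[f(\rho)-g(\varepsilon)\big].\tag{8}
$$

*If $\mathcal N$ is an isometry, then also*

$$
\begin{aligned}
\mathrm{QIC}_\to(\Sigma,\rho^{\otimes n})&\ge n\big[\tfrac12(f+D)(\rho)-g(\varepsilon)\big],\\
\mathrm{QIC}_\leftarrow(\Sigma,\rho^{\otimes n})&\ge n\big[\tfrac12(f-D)(\rho)-g(\varepsilon)\big].
\end{aligned}\tag{9}
$$

*Proof.* We use the embedding of [5]. Let $\Sigma_j$ run $\Sigma$ with the actual input in position $j$, and with shared purifications of $\rho$ in the other positions. Alice holds the references $R_{<j}$ and Bob holds $R_{>j}$. Only output $j$ is kept, so $\Sigma_j$ has error at most $\varepsilon$ for $\mathcal N$.

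For a message from Alice, the chain rule gives

$$
\sum_jI(C;R_j|YR_{>j})=I(C;R_1\cdots R_n|Y).
$$

For a message from Bob, the same identity holds with $R_{<j}$. Thus each directional cost of $\Sigma$ on $\rho^{\otimes n}$ is the sum of the corresponding costs of the $\Sigma_j$ on $\rho$.

Make each $\Sigma_j$ exact by Proposition 2. The exact protocol has cost at least $f(\rho)$, which gives (8). For an isometry, its directional costs differ by $D(\rho)$, by Lemma 1(c). They are therefore at least $\frac12(f\pm D)(\rho)$, which gives (9). ∎

The next lemma relates these quantities to communication.

**Lemma 3.** *Run a protocol $\Sigma$ of cost $Q$, with coherent turns, on an input $\omega$. Let $\alpha(\omega)$ be the sum, over the steps, of the probability that Alice has the turn. Then*

$$
\mathrm{QIC}_\to(\Sigma,\omega)\le\alpha(\omega),\qquad
\mathrm{QIC}_\leftarrow(\Sigma,\omega)\le Q-\alpha(\omega),\qquad
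\mathrm{QIC}(\Sigma,\omega)+|e(\Sigma,\omega)|\le Q.
$$

*Proof.* By (2), each message satisfies $q+|e|=\max\{H(C|X),H(C|Y)\}$. Condition on the turn, using Lemma 1(b). Both conditional entropies are at most 1 when the sender has the turn, and vanish otherwise. Hence $q+|e|$ is at most the probability that the sender has the turn. Sum over the messages. ∎

## 5 Optimal Prior-Free Rates

### 5.1 Bipartite Channels

**Theorem 2.** *Let $\mathcal N$ be a bipartite channel.*

(a) *With coherent turns and arbitrary shared entanglement, the least achievable rate is $\mathrm{QIC}(\mathcal N)$. This rate is exponentially achievable.*

(b) *If only the instance error is required to vanish, the least rate in that model is still $\mathrm{QIC}(\mathcal N)$. It is then attained with recorded turns and a maximally entangled state.*

*Proof.* By Lemma 3 and (8), any protocol with instance error $\varepsilon\le1/16$ has cost at least $n(\sup f-g(\varepsilon))$. Since $g(\varepsilon)\to0$, Lemma 1(e) gives both lower bounds.

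For the upper bounds, choose an exact $\Pi$ with $\mathrm{QIC}(\Pi)\le\mathrm{QIC}(\mathcal N)+\gamma$. Part (a) follows by applying Theorem 1(a) and discarding the environment registers.

For (b), modify Protocol 1 for $V=V_\Pi$. Keep the turn qubits, omit stage 4 and the embezzling state, and replace stage 5 by outputting fixed states in the sample positions. The derivation of (7) still applies, with a comparison operation whose leftover vector $\theta_t$ now depends on $t$.

That operation treats instance $j$ correctly unless $j$ is a sample. This event has probability $s/n$, independently of the input. The instance error is therefore at most $2s/n+2^{-\Omega(n)}=2\gamma+o(1)$. Let $\gamma$ tend to zero sufficiently slowly. ∎

### 5.2 Bipartite Isometries

**Theorem 3.** *Let $V$ be a bipartite isometry. With fixed turns and arbitrary shared entanglement, $(Q_\to,Q_\leftarrow)$ is achievable if and only if*

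$$
Q_\to\ge\tfrac12\sup(f+D),\qquad Q_\leftarrow\ge\tfrac12\sup(f-D).\tag{10}
$$

*With fixed turns and a maximally entangled state, the pair is achievable if and only if (10) holds and $Q_\to+Q_\leftarrow\ge S(E)$. The least total rates in all the models are those of Table 1. All these rates are exponentially achievable.*

*Proof.* **Achievability.** By Lemma 1(d), we can choose clean protocols with $\mathrm{QIC}(\Pi_\rho,\rho)\le f(\rho)+\gamma$. By Lemma 1(c), their directional costs satisfy

$$
a\le\tfrac12(f+D+\gamma),\qquad b\le\tfrac12(f-D+\gamma).
$$

Set $E_*=\frac12[\sup(f+E)-\sup(f-E)]$. Then $f+|E-E_*|\le S(E)$ everywhere. Proposition 1 now gives every claimed rate up to $\gamma$, and $\gamma$ is arbitrary.

**Converse for fixed turns.** Lemma 3 and (9) give (10). The lower bound $\sup f$ for coherent turns is part of Theorem 2.

For the remaining bounds, let $\Sigma$ have cost $Q=O(n)$ and error $\varepsilon=o(1)$. Fact 3 gives a unit vector $\theta$ such that

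$$
\|V_\Sigma-V^{\otimes n}\otimes|\theta\rangle\|\le\sqrt\varepsilon.\tag{11}
$$

Fix two states $\rho$ and $\sigma$.

**Converse for recorded turns.** The turn qubits survive in $F_AF_B$. By (11), the probability that a given turn is Alice's is within $\sqrt\varepsilon$ of its value in $\theta$, on every input. Hence
$$|\alpha(\rho^{\otimes n})-\alpha(\sigma^{\otimes n})|\le2\sqrt\varepsilon\,Q.$$
Lemma 3 and (9) give

$$
\begin{aligned}
(1+2\sqrt\varepsilon)Q
&\ge\mathrm{QIC}_\to(\Sigma,\rho^{\otimes n})+\mathrm{QIC}_\leftarrow(\Sigma,\sigma^{\otimes n})\\
&\ge n\big[\tfrac12(f+D)(\rho)+\tfrac12(f-D)(\sigma)-2g(\varepsilon)\big].
\end{aligned}
$$

Since $\rho$ and $\sigma$ are arbitrary, the rate is at least $S(D)$.

**Converse for a maximally entangled state.** Here the turns may be coherent. Let $\kappa$ be the Schmidt rank of the shared state, and let $\omega_\rho$ be Alice's entire final state on input $\rho^{\otimes n}$.

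Her initial state has rank at most $\kappa|A|^n$ and norm at most $1/\kappa$. Sending or receiving a qubit increases either quantity by at most a factor of two. There are $2Q$ such transmissions. So $\omega_\rho$ has rank at most $4^Q\kappa|A|^n$ and norm at most $4^Q/\kappa$.

Let $\rho'$ and $\sigma'$ be Alice's ideal single-instance outputs, and put $L=4^Q(d|A'||B'|)^n$. The two states

$$
\omega_\rho\otimes\sigma'^{\otimes n},\qquad\omega_\sigma\otimes\rho'^{\otimes n}
$$

have rank at most $\kappa L$ and norm at most $L/\kappa$. After reordering factors, (11) puts each within $2\sqrt\varepsilon$ in trace norm of $\rho'^{\otimes n}\otimes\sigma'^{\otimes n}\otimes\theta_{F_A}$. By Lemma 4 in Appendix B, their entropies differ by at most $4\sqrt\varepsilon(\log L+2)+1=o(n)$, however large $\kappa$ is. Thus

$$
H(\omega_\rho)-H(\omega_\sigma)=n\big[H(A')_\rho-H(A')_\sigma\big]+o(n).
$$

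The same holds for Bob. Lemma 1(c) therefore gives

$$
e(\Sigma,\rho^{\otimes n})-e(\Sigma,\sigma^{\otimes n})=n\big[E(\rho)-E(\sigma)\big]+o(n).
$$

Apply the last inequality of Lemma 3 to both inputs, and use (8):

$$
\begin{aligned}
2Q&\ge\mathrm{QIC}(\Sigma,\rho^{\otimes n})+e(\Sigma,\rho^{\otimes n})+\mathrm{QIC}(\Sigma,\sigma^{\otimes n})-e(\Sigma,\sigma^{\otimes n})\\
&\ge n\big[(f+E)(\rho)+(f-E)(\sigma)\big]-o(n).
\end{aligned}
$$

The rate is at least $S(E)$, which completes the converse. ∎

Lemma 1(c) implies $f\ge|D|$. If Bob has no input, a single message attains $f=D=\frac12I(R;B')$. The two columns of Table 1 then become
$$\tfrac12\max I(R;B')\quad\text{and}\quad\tfrac12\big[\max H(B')-\min H(B'|R)\big],$$
the total costs of feedback simulation in [7]. The rows can differ only when information can flow in both directions.

**Corollary 1.** *Allow arbitrary shared entanglement. With recorded or fixed turns, the least achievable rate for a bipartite channel $\mathcal N$ lies between $\mathrm{QIC}(\mathcal N)$ and $2\,\mathrm{QIC}(\mathcal N)$. The factor two is optimal: for every $k\ge1$, there is a protocol $\Pi_k$ with $\mathrm{QIC}(\Pi_k)\le k+1$ whose isometry needs rate at least $2k$.*

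*Proof.* The first claim follows from Theorem 2 and the doubling observation of Section 2.3. For the second, take $x,y\in\{0,1\}^k$ and define

$$
\begin{aligned}
V|0,x\rangle_A|y\rangle_B&=|0,0^k,0^k\rangle_{A'}\,|0,x,y\rangle_{B'},\\
V|1,x\rangle_A|y\rangle_B&=|1,x,y\rangle_{A'}\,|1,0^k,0^k\rangle_{B'}.
\end{aligned}
$$

In $\Pi_k$, Alice first sends a basis copy of her control qubit. That qubit then determines, coherently, who sends their string. The cost is $k+1$, so Lemma 3 gives $\mathrm{QIC}(\Pi_k)\le k+1$.

With control 0, a maximally mixed $x$ and a fixed $y$, we have $D=k$. With control 1, a fixed $x$ and a maximally mixed $y$, we have $D=-k$. Since $f\ge|D|$, it follows that $S(D)\ge2k$. Apply Theorem 3. ∎

## 6 Conclusion

With coherent turns and arbitrary shared entanglement, prior-free information complexity equals amortized communication for all finite-dimensional bipartite channels. For isometries, restricting the turns or the entanglement changes the rate exactly as Table 1 describes.

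Two questions remain. For a general channel with recorded turns and global diamond-norm error, we determine the rate only within a factor of two. Also, $f$ is an infimum over protocols of unbounded size, and we give no algorithm for computing it.

## Appendix A: Proof of Lemma 2

We follow the redistribution construction of [22]. Consider one message, with pure state $\psi_{XCYR}$ and quantities $q,e$ as in (2). Put $\Psi=\psi^{\otimes m}$ and fix $\eta>0$. Call an error *negligible* if it is at most $2^{-c''m}$ for all large $m$, with constants depending only on $\eta$ and the dimensions.

For a subsystem $Z$, let $P_Z$ project onto the eigenvectors of $\psi_Z^{\otimes m}$ with eigenvalues between $2^{-m(H(Z)+\eta)}$ and $2^{-m(H(Z)-\eta)}$. Its rank is at most $2^{m(H(Z)+\eta)}$.

By the Chernoff bound, $\|(I-P_Z)\Psi\|$ is negligible. The bound is uniform in $\psi$: if $p$ is the spectrum of $\psi_Z$, then the nonnegative variable $-\log p(z)$ has the exponential moment
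$$\mathbb E\,2^{-\frac12\log p(z)}=\sum_z\sqrt{p(z)}\le\sqrt{|Z|}.$$

Let $J$ embed the range of $P_C$ into a register $K$ of $\lceil m(H(C)+\eta)\rceil$ qubits, and let $J$ vanish on its orthogonal complement. Split $K=GG'M$, where $G$ and $G'$ have respectively

$$
u=\max\{0,\lfloor m(\tfrac12I(C;X)-\eta)\rfloor\},\qquad
v=\max\{0,\lfloor m(\tfrac12I(C;Y)-\eta)\rfloor\}
$$

qubits. This is possible because $I(C;X)+I(C;Y)=2H(C)-2q$. The register $M$ has at most $m(q+3\eta)+3$ qubits, and $|u-v-me|\le m\eta+1$.

The decoupling theorem [23] states that, for $\omega_{KZ}\ge0$ and a Haar-random unitary $U$ on $K$,

$$
\mathbb E\Big\|\operatorname{Tr}_{G'M}(U\omega U^\dagger)-\frac{I_G}{|G|}\otimes\omega_Z\Big\|_1^2
\le\frac{|G|^2|Z|}{|K|}\operatorname{Tr}\omega^2 .
$$

Take $Z$ to be the range of $P_{YR}$, and take $\omega$ to be the marginal on $KZ$ of the vector $JP_XP_{YR}\Psi$. Its complementary marginal is at most $P_X\psi_X^{\otimes m}P_X$, so $\operatorname{Tr}\omega^2\le2^{-m(H(X)-\eta)}$.

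Since $H(YR)=H(XC)$, the right side is at most $2^{2u-mI(C;X)+m\eta}$. This is at most $2^{-m\eta}$ if $u>0$. If $u=0$, the left side vanishes. The same argument applies with $X,Y$ exchanged and $G,G'$ exchanged. Some $U$ therefore makes the sum of the two squared errors at most $2\cdot2^{-m\eta}$.

Let $\chi$ be the normalization of $UJ\Psi$. Up to negligible errors in trace norm,

$$
\chi_{G(YR)^m}\approx\frac{I_G}{|G|}\otimes\psi_{YR}^{\otimes m},\qquad
\chi_{G'(XR)^m}\approx\frac{I_{G'}}{|G'|}\otimes\psi_{XR}^{\otimes m}.
$$

Start from $\Psi\otimes\Phi^{\otimes u}$, where $G$ consists of the receiver's halves of the ebits. By the first relation and Uhlmann's theorem, an isometry of the sender produces $\chi\otimes|0\rangle$. The sender then transmits $M$.

By the second relation, an isometry of the receiver then produces $\Psi\otimes\Phi^{\otimes v}\otimes|0\rangle$. Now the receiver holds $C^m$, and $G'$ consists of the sender's halves of the new ebits. Both transformations have negligible Euclidean error, since phases can be absorbed into the isometries.

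Use this construction for each of the $r$ messages of $\Pi^{\otimes m}$, with fresh ebits each time. The Euclidean errors add. Take $\eta=\gamma/(4r)$. The communication bounds follow by summation, and the ebit bound follows from $e(\Pi,\sigma)=E(\sigma)$. ∎

## Appendix B: An Entropy Estimate

**Lemma 4.** *Let $\kappa,L\ge1$. Suppose that states $\omega,\omega'$ have rank at most $\kappa L$ and operator norm at most $L/\kappa$. Then*

$$
|H(\omega)-H(\omega')|\le(\log L+2)\|\omega-\omega'\|_1+1.
$$

*Proof.* On $[0,L/\kappa]$, the function $\phi(x)=-x\log\max\{\kappa x,1/L\}$ is Lipschitz with constant $\log L+2$.

The difference $-x\log(\kappa x)-\phi(x)$ vanishes for $x\ge1/(\kappa L)$. For smaller $x$ it equals $-x\log(\kappa Lx)$, which lies in $[0,1/(\kappa L)]$. Summing over the at most $\kappa L$ nonzero eigenvalues gives

$$
0\le H(\omega)-\log\kappa-\operatorname{Tr}\phi(\omega)\le1,
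$$

and likewise for $\omega'$. The $\ell_1$ distance between the ordered spectra is at most $\|\omega-\omega'\|_1$, so the Lipschitz bound finishes the proof. ∎
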